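\documentclass[a4paper,american,reqno]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\newcommand\X{\mathcal{X}}
\newcommand\D{\mathcal{D}}
\newcommand\one{\mathbf{1}}
\newcommand\ub{\overline{u}}
\newcommand\tT{\widetilde{T}}

\begin{document}
\title{The approximation threshold for $\Gamma$--counterparts of combinatorial programs under non--concave uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For combinatorial programs, $\Gamma$--uncertainty and its polyhedral knapsack generalization preserve approximability because the worst case is given by a linear program. We determine what remains true without this property. The objective is a sum of $0/1$--functions with non--negative coefficients. Each coefficient has its own finite list of deviations, which consume arbitrary non--negative amounts of a fixed number $s$ of budgets. We show that an $\alpha$--approximation for the nominal program with arbitrary non--negative costs yields, in oracle--polynomial time, a ratio arbitrarily close to
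\[
\frac{s}{1-e^{-s/\alpha}}
\]
for the robust counterpart. This value is optimal for every $s$ and every $\alpha\geq1$. Any smaller ratio requires exponentially many oracle calls, and it is NP--hard to achieve for an explicit class of $\alpha$--approximable programs. For one budget and an exact oracle, the threshold is $e/(e-1)$. For one budget, we also show that a multi--objective oracle avoids the loss, which gives approximation schemes for shortest paths and spanning trees.
\end{abstract}

\section{Introduction}\label{sec:intro}
Much of the appeal of $\Gamma$--uncertainty comes from a theorem of Bertsimas and Sim \cite{BS}: any exact or approximate algorithm for a nominal combinatorial program can be reused for the robust counterpart, with the same guarantee. Poss \cite{Poss} extended this to uncertainty polytopes with a fixed number of knapsack constraints. Adelh\"utte and Liers \cite{AL} extended it to nonlinear objectives built from $0/1$--functions. They asked whether the uncertainty sets of Poss can be handled in the nonlinear setting as well.

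The difficulty is that all these results dualize the inner maximization. This step fails when a cost is not concave in the budget spent on it. Tardiness penalties, products of uncertain parameters and all--or--nothing disruptions are of this kind. With weighted budgets, finding the worst case for a single solution is then a knapsack problem. One can replace it by its LP relaxation, but with $s$ budgets this turns a nominal guarantee $\alpha$ into $(s+1)\alpha$. We show how much of this loss is necessary.

\paragraph*{Contribution:}
We study sums of $0/1$--functions with non--negative coefficients. Every coefficient has its own finite list of deviations, and the number $s$ of budgets is fixed. No relation between the size of a deviation and its budget consumption is assumed. Let
\begin{equation}\label{eq:rho}
\rho(s,\alpha):=\frac{s}{1-e^{-s/\alpha}} .
\end{equation}
\begin{enumerate}
\item Given an $\alpha$--approximation oracle for the nominal program with arbitrary non--negative costs, the $\Gamma$--counterpart can be approximated within $(1+\varepsilon)\rho(s,\alpha)$ in oracle--polynomial time, for every fixed $\varepsilon>0$ (Theorem~\ref{thm:upper}).
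\item Every constant ratio below $\rho(s,\alpha)$ requires $2^{\Omega(m)}$ oracle calls for $m$ terms, even with randomization and unlimited computation (Theorem~\ref{thm:oracle}).
\item The same threshold holds for explicit programs. For every smaller ratio, there is a class with a polynomial--time nominal $\alpha$--approximation for which that ratio is NP--hard to achieve (Theorem~\ref{thm:np}).
\item For $s=1$, a $\beta$--approximation of the multi--objective nominal program gives the ratio $(1+\varepsilon)\beta$ (Theorem~\ref{thm:pareto}).
\end{enumerate}
Since $\rho(s,\alpha)<\alpha+s$, the true loss caused by non--concavity is additive. It tends to $s/2$ as $\alpha$ grows. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$(s,\alpha)$ & $(1,1)$ & $(2,1)$ & $(3,1)$ & $(1,2)$ & $(2,2)$ & $(3,2)$\\
\midrule
LP relaxation & 2 & 3 & 4 & 4 & 6 & 8\\
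Threshold $\rho(s,\alpha)$ & 1.582 & 2.313 & 3.157 & 2.541 & 3.164 & 3.862\\
\bottomrule
\end{tabular}
\caption{Approximation ratios, rounded to three decimals.}\label{tab}
\end{table}

\paragraph*{Outline:}
Section~\ref{sec:model} introduces the model and some applications. Section~\ref{sec:upper} derives the reformulation and the algorithm, and Section~\ref{sec:lower} proves the two lower bounds. Section~\ref{sec:ex} treats examples and multi--objective oracles. Section~\ref{sec:concl} lists open questions.

\paragraph*{Literature review:}
The closest algorithmic work is by Chen, Wu and Zhang \cite{CWZ} on interdiction with packing constraints. In our terminology, they have one deviation per term and a feasible set given by a constant number of knapsack constraints. They obtain the ratio $s+\varepsilon$ and show NP--hardness below $4/3$ for $s\geq2$. Their algorithm rounds a linear program over this particular feasible set, so it does not apply to an oracle, and our lower bounds do not apply to it. Our treatment of large deviations, in which a few dominating terms are guessed for every class, adapts theirs. The case of one constraint for each player is knapsack interdiction. It is $\Sigma_2^p$--complete \cite{CCLW}, and Weninger \cite{Wen} obtains a simple $(2+\varepsilon)$--approximation from the LP relaxation of the inner program. Weighted discrete budgets are also studied in \cite{GK}.

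Black--box reductions for other uncertainty sets are given in \cite{Elb}, and an oracle lower bound for exact robust optimization is given in \cite{Buch}. The use of list decoding to turn an oracle lower bound into computational hardness is due to Dobzinski and Vondr\'ak \cite{DV}. We are not aware of an earlier oracle algorithm for our model that improves on $(s+1)\alpha$, or of a matching lower bound for any pair $(s,\alpha)$.

\section{Our modeling framework}\label{sec:model}
\subsection{Revisiting $\Gamma$--counterparts with $0/1$--functions}
Let $\X$ be a non--empty set and let $l\colon\X\to\{0,1\}^m$ be arbitrary. We call the indices $i\in[m]$ \emph{terms} and write $I(x):=\{i: l_i(x)=1\}$. The nominal program is
\begin{equation}\label{eq:nom}
\min_{x\in\X}\ c^Tl(x).
\end{equation}
For $\alpha\geq1$, an \emph{$\alpha$--oracle} receives a rational $c\geq0$. It returns some $x\in\X$, together with $l(x)$, whose cost is at most $\alpha$ times the optimum of~\eqref{eq:nom}.

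Suppose that each coefficient lies in an interval $[\ub_i,\ub_i+\Delta u_i]$ and at most $\Gamma$ coefficients leave their nominal value $\ub_i$. Then $m+1$ calls of an $\alpha$--oracle give an $\alpha$--approximation of the robust counterpart \cite{BS,AL}. In this model, each term has one relevant deviation, and all deviations consume the same amount of budget.

\subsection{The non--concave model and applications}
We drop both restrictions.
\begin{assumption}\label{ass}
Every term $i\in[m]$ has a nominal cost $\ub_i\geq0$ and a finite list $J_i$ of deviations. The lists are disjoint. Deviation $j\in J_i$ raises the cost of term $i$ by $d_j\geq0$ and consumes $w_j\in\R^s_{\geq0}$ of a budget vector $\Gamma\in\R^s_{>0}$. All data are rational and given explicitly.
\end{assumption}
We scale the budgets so that $\Gamma=\one$, the all--ones vector, and delete all deviations with $d_j=0$ or $w_j\not\leq\one$. Let $J:=\bigcup_iJ_i$ and $n:=m+|J|$. For $S\subseteq J$, we write $d(S):=\sum_{j\in S}d_j$ and $w(S):=\sum_{j\in S}w_j$, with components $w_r(S)$. A \emph{scenario on} $I\subseteq[m]$ is a set $S\subseteq\bigcup_{i\in I}J_i$ with at most one deviation per term and with $w(S)\leq\one$. The $\Gamma$--counterpart is
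\begin{equation}\label{eq:rob}
\min_{x\in\X}\ R(x),\qquad R(x):=\ub^Tl(x)+\max\{d(S): S\text{ is a scenario on }I(x)\}.
\end{equation}

\paragraph{Nonlinear cost curves}
Let term $i$ cost $\varphi_i(\xi_i)l_i(x)$, where $\varphi_i\colon[0,1]\to\R_{\geq0}$ is non--decreasing and right--continuous. Let $\xi$ range over a knapsack polytope
\begin{equation}\label{eq:poly}
\Big\{\xi\in[0,1]^m:\ \sum_{i\in[m]}\xi_ia_i\leq\one\Big\},\qquad a_i\in\R^s_{\geq0}.
\end{equation}
Suppose that, for a given $d$, the least $\xi$ with $\varphi_i(\xi)\geq\varphi_i(0)+d$ can be computed. For tolerances $\varepsilon,\tau>0$, we list the values $d=(1+\varepsilon)^k\tau/m$, $k\geq0$, up to $\varphi_i(1)-\varphi_i(0)$, each with the corresponding consumption $\xi a_i$. With $\ub_i:=\varphi_i(0)$, the true worst--case cost lies between $R(x)$ and $(1+\varepsilon)R(x)+\tau$.

\paragraph{Quadratic assignment with uncertain flows and distances}
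Here the terms are the products $x_{i,p}x_{k,q}$, and a coefficient is a flow times a distance. In a feasible assignment, every flow and every distance occurs in exactly one active term. If each of them can deviate at its own price, a term has three deviations: the flow, the distance, or both. The third is larger than the sum of the other two. The oracle has to accept arbitrary non--negative coefficients of the products.

\paragraph{Deadline uncertainty with weighted budgets}
Let $x_{i,t}$ indicate that job $i$ finishes at time $t$, at cost $\max\{0,t-b_i\}$. The deadline $b_i$ may move to one of finitely many earlier values, each with its own budget consumption. Exactly one term per job is active, so this is an instance of~\eqref{eq:rob}.

\section{Reformulation and approximation algorithm}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Fix $s\geq1$ and $\varepsilon>0$, and let Assumption~\ref{ass} hold. Given $\alpha\geq1$ and an $\alpha$--oracle, one can compute $x\in\X$ with
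\[
R(x)\leq(1+\varepsilon)\,\rho(s,\alpha)\min_{x'\in\X}R(x')
\]
in polynomial time. The number of oracle calls is polynomial in $n$.
\end{theorem}

The idea is as follows. We split the deviations into large and small ones and summarize the small deviations of an optimal solution by a concave function $T$ of the available budget. Scale the optimum to about $1$. After excluding certain terms, large deviations that leave the budget $b$ unused contribute at most about $s-T(b)$. One oracle call then finds a solution in which the nominal costs and the small deviations within budget $b$ contribute at most about $\rho(s,\alpha)-s+T(b)$, for all $b$ at once. In the sum, $T(b)$ cancels.

Throughout this section, $\eta\leq1/(6s^2)$ is a constant with $1/\eta\in\mathbb{N}$, and $\gamma$ is a rational number with $\rho(s,\alpha)-s\leq\gamma\leq\rho(s,\alpha)-s+\eta$. Since $\rho(s,\alpha)-s=s/(e^{s/\alpha}-1)$, we have
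\begin{equation}\label{eq:gamma}
\int_0^1\frac{\mathrm{d}t}{\gamma+st}=\frac1s\ln\Big(1+\frac s\gamma\Big)\leq\frac1\alpha .
\end{equation}

\subsection{The relaxed inner program}
We begin with two standard facts. Part (a) below is the argument of \cite{BS,Poss}, and part (b) is LP rounding as in \cite{FC}. Fix $J'\subseteq J$. For $I\subseteq[m]$ and $b\in\R^s_{\geq0}$, let $Y(I,b)$ be the set of all $y\in\R_{\geq0}^{J'}$ that vanish on deviations of terms outside $I$ and satisfy
\[
\sum_{j\in J_i\cap J'}y_j\leq1\quad\forall i\in I,\qquad \sum_{j\in J'}y_jw_j\leq b.
\]
For $v\in\R^{J'}$ and $\theta\in\R^s_{\geq0}$, let $g_i(v,\theta):=\max\big(\{0\}\cup\{v_j-\theta^Tw_j: j\in J_i\cap J'\}\big)$.

\begin{lemma}\label{lem:lp}
\begin{enumerate}
\item[(a)] For every rational $v$, one can compute in polynomial time a set $\Theta(v)\subseteq\R^s_{\geq0}$ of size $n^{O(s)}$ such that, for all $I$ and $b$,
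\[
\max_{y\in Y(I,b)}v^Ty=\min_{\theta\in\Theta(v)}\Big\{\theta^Tb+\sum_{i\in I}g_i(v,\theta)\Big\}.
\]
\item[(b)] For $b\leq\one$ and $y\in Y(I,b)$, there is a scenario $S\subseteq J'$ on $I$ with $w(S)\leq b$ and $d(S)\geq d^Ty-s\max_{j\in J'}d_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) LP duality gives the equation with $\theta$ ranging over $\R^s_{\geq0}$. Consider the hyperplanes $\theta_r=0$, $v_j=\theta^Tw_j$ and $v_j-\theta^Tw_j=v_k-\theta^Tw_k$. The minimized function is non--negative and affine on each cell of this arrangement in the orthant. These cells are pointed, so the minimum is attained at a vertex. The vertices do not depend on $I$ or $b$.

(b) Maximize $d^Ty$ over $Y(I,b)$. After adding slack variables, a basic optimal solution has at most $|I|+s$ positive variables. Every term in $I$ accounts for at least one of them, and every fractional term for at least two. Hence at most $s$ terms are fractional, and we discard them.
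\end{proof}

As in \cite{FC}, this also allows us to estimate $R(x)$ within a factor $1-\eta$ in polynomial time. We enumerate the $s/\eta$ largest deviations of a worst scenario, or all of them if there are fewer. We then apply (b) to the remaining terms and budget, using only deviations that are no larger than the enumerated ones.

\subsection{Large deviations}\label{sub:core}
Let $x^*$ be optimal for~\eqref{eq:rob}, and set $I^*:=I(x^*)$ and $z:=\ub^Tl(x^*)$. The algorithm will guess a scaling of $\ub$ and $d$ such that
\begin{equation}\label{eq:scale}
1-(s+2)\eta\leq R(x^*)\leq1-(s+1)\eta ,
\end{equation}
and we assume this for now. A deviation is \emph{large} if $d_j>\eta$, and \emph{small} otherwise. Define the constants
\[
N:=\frac{s+1}{\eta},\qquad P:=N+\frac N\eta,\qquad \zeta:=\frac{\eta}{N(N+1)}.
\]
The \emph{class} of a deviation $j$ is $(\lfloor d_j/\zeta\rfloor,\lfloor w_{j,2}/\zeta\rfloor,\dots,\lfloor w_{j,s}/\zeta\rfloor)$. A term \emph{covers} $j$ if it has a deviation $k$ of the same class with $w_{k,1}\leq w_{j,1}$. Thus the first budget is never rounded.

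For each class, consider the terms of $I^*$ that have a deviation in this class. Order them by the least value of $w_{j,1}$ among those deviations, and select the first $P$ terms, or all if there are fewer. The \emph{core} $C\subseteq I^*$ is the set of all selected terms. Deviations of terms in $I^*$ satisfy $d_j\leq1$, so
\begin{equation}\label{eq:coresize}
|C|\leq P(1+1/\zeta)^s .
\end{equation}
We call a term \emph{dominated} if each of its large deviations is covered by at least $P$ terms of $C$. By construction, all terms of $I^*\setminus C$ are dominated. A deviation is \emph{external} if its term is not in $C$.

\begin{lemma}\label{lem:replace}
Let $L$ be a scenario with at most $N$ external deviations, all of which are large and belong to dominated terms. Assume that $w_r(L)\leq N/(N+1)$ for $r\geq2$. Then there is a scenario $\widehat L$ on $C$ with
\[
d(\widehat L)\geq d(L)-2\eta,\qquad w_1(\widehat L)\leq w_1(L),\qquad w_r(\widehat L)\leq w_r(L)+\frac{\eta}{N+1}\quad\forall r\geq2.
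\]
\end{lemma}
\begin{proof}
The non--external deviations of $L$ form a scenario on $I^*$, so their total size is at most $1$. Hence at most $N/\eta$ terms of $C$ carry a deviation of $L$ that exceeds $\eta/N$.

We process the external deviations one by one. Each is covered by $P$ terms of $C$. One of these has not been used in an earlier step and carries no deviation exceeding $\eta/N$. We delete the deviation of this term from $L$, if there is one, and replace the external deviation by the covering one.

The deletions reduce $d$ by at most $\eta$ in total. The replacements do not increase $w_1$, and they change $d$ and each other $w_r$ by at most $N\zeta=\eta/(N+1)$. In particular, all budgets are respected.
\end{proof}

\subsection{Small deviations}\label{sub:small}
From now on, $J'$ is the set of small external deviations and $Y:=Y(I^*,\one)$. For $y\in Y$, $r\in[s]$ and $b\geq0$, define
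\[
t_r(b):=z+\max\Big\{d^Ty':\ 0\leq y'\leq y,\ \sum_{j\in J'}y'_jw_{j,r}\leq b\Big\}.
\]
We call $T(w):=\sum_{r\in[s]}t_r(w_r)$ the \emph{profile} of $y$ and set $M:=z+d^Ty$. Lemma~\ref{lem:lp}(b) and~\eqref{eq:scale} give $M\leq1$. With $\Lambda_r:=\{0\}\cup\{d_j/w_{j,r}: j\in J,\ w_{j,r}>0\}$, LP duality yields
\begin{equation}\label{eq:pieces}
t_r(b)=\min_{\lambda\in\Lambda_r}\Big\{z+\sum_{j\in J'}y_j\max\{0,d_j-\lambda w_{j,r}\}+\lambda b\Big\}.
\end{equation}
Thus $t_r$ is continuous, concave and non--decreasing, and $t_r(b)=M$ for $b\geq1$.

Let $T$ be any minimum of finitely many affine functions $a+\lambda^Tw$ with $a\geq0$ and $\lambda\geq0$. For $(d,w)\geq0$, we define
\[
\omega_T(d,w):=\max_{(a,\lambda)}\frac{\max\{0,d-\lambda^Tw\}}{\gamma+a}.
\]
This function is positively homogeneous and subadditive, it is linear in $d$ for $w=0$, and
\begin{equation}\label{eq:gauge}
\omega_T(d,w)\leq1\iff d\leq\gamma+T(w).
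\end{equation}
By homogeneity and~\eqref{eq:gauge}, $T\leq\tT$ implies $\omega_{\tT}\leq\omega_T$.

Our reformulation replaces each small deviation $d_j$ by $\omega_T(d_j,w_j)$. The next lemma is the main step. It shows that, for a suitable profile, $x^*$ is cheap under these new values.

\begin{lemma}\label{lem:fix}
There is a $y\in Y$ whose profile $T$ satisfies
\[
\omega_T(z,0)+\max_{y'\in Y}\sum_{j\in J'}y'_j\,\omega_T(d_j,w_j)\leq\frac1\alpha .
\]
\end{lemma}
\begin{proof}
For $y\in Y$ with profile $T$, let $v(y):=(\omega_T(d_j,w_j))_{j\in J'}$. The slopes in~\eqref{eq:pieces} do not depend on $y$, and the intercepts are non--negative and affine in $y$. Hence $v$ is continuous. By Brouwer's theorem, the map that sends $y$ to the Euclidean projection of $y+v(y)$ onto $Y$ has a fixed point $y$. It satisfies $v(y)^T(y'-y)\leq0$ for all $y'\in Y$. The maximum in the claim is therefore attained at $y'=y$.

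If $z>0$, we add an index $0$ with $d_0:=z$, $w_0:=0$ and $y_0:=1$. In the following sums, the indices range over $J'$ and this additional index. Set
\[
q_{j,r}:=\sum_{k:\ w_{k,r}/d_k\leq w_{j,r}/d_j}y_kd_k,\qquad E_j:=\gamma+\sum_{r\in[s]}q_{j,r}.
\]
The part of $y$ that is counted in $q_{j,r}$ consumes at most $q_{j,r}w_{j,r}/d_j\leq E_jw_{j,r}/d_j$ of budget $r$. Hence $t_r(E_jw_{j,r}/d_j)\geq q_{j,r}$, and summing over $r$ gives $E_j\leq\gamma+T(E_jw_j/d_j)$. By~\eqref{eq:gauge}, homogeneity and the convexity of $t\mapsto1/t$,
\[
\omega_T(d_j,w_j)\leq\frac{d_j}{E_j}\leq\frac1s\sum_{r\in[s]}\frac{d_j}{\gamma+sq_{j,r}}.
\]
Fix $r$ and order the indices by increasing $w_{j,r}/d_j$. Then $q_{j,r}$ is at least the partial sum of the values $y_kd_k$ up to and including $j$. These values add up to $M\leq1$, so
\[
\sum_j\frac{y_jd_j}{\gamma+sq_{j,r}}\leq\int_0^1\frac{\mathrm{d}t}{\gamma+st}\leq\frac1\alpha
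\]
by~\eqref{eq:gamma}. Averaging over $r$ proves the claim.
\end{proof}

We fix this $y$, its profile $T$ and its value $M$. The algorithm does not compute $y$. It only enumerates approximations of $T$. Let $\mathcal{T}$ be the family of all functions $\sum_r\tilde t_r(w_r)$ in which $\tilde t_r(b)$ is the minimum of at most $1/\eta$ functions $a+\lambda b$ with $a\in\{0,\eta,\dots,1\}$ and $\lambda\in\Lambda_r$. Its size is polynomial in $n$.

\begin{lemma}\label{lem:net}
There is a $\tT\in\mathcal{T}$ with $T\leq\tT\leq T+2s\eta$ on $\R^s_{\geq0}$.
\end{lemma}
\begin{proof}
Fix $r$. Choose $0=b_0<\dots<b_k=1$ with $k\leq1/\eta$ and $t_r(b_h)-t_r(b_{h-1})\leq\eta$ for all $h\in[k]$. For each $h\in[k]$, keep one function of~\eqref{eq:pieces} that attains the minimum at $b_h$. For $h=k$, we take the constant function $M$. The $h$--th function is non--decreasing, so it exceeds $t_r$ by at most $\eta$ on $[b_{h-1},b_h]$. The last one equals $t_r$ on $[1,\infty)$. All intercepts lie in $[0,1]$, and we round them up to multiples of $\eta$.
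\end{proof}

\subsection{Combining both parts}
The more the small deviations of $x^*$ contribute, the less its large deviations can contribute. To make this precise, define for $w\in[0,1]^s$
\[
\Phi(w):=\sum_{r\in[s]}\big(M-t_r(1-w_r)\big),\qquad B(w):=1-M+\Phi(w).
\]
The $r$--th summand of $\Phi$ is a convex, non--decreasing function of $w_r$ with values in $[0,1]$, and it vanishes at $0$. In particular, $\Phi$ is superadditive.

\begin{lemma}\label{lem:trade}
Every scenario $S$ on $I^*$ with at most one external deviation satisfies $d(S)\leq B(w(S))$.
\end{lemma}
\begin{proof}
Let $y^r\leq y$ attain $t_r(1-w_r(S))$, and let $y'$ be the componentwise minimum of $y^1,\dots,y^s$. Then $y'\in Y(I^*,\one-w(S))$. Since $y-y'\leq\sum_r(y-y^r)$, we have $z+d^Ty'\geq M-\Phi(w(S))$.

We round $y'$ with Lemma~\ref{lem:lp}(b), which loses at most $s\eta$. The result consists of small external deviations, so at most one of them shares a term with $S$. We delete it and add $S$, obtaining a scenario on $I^*$. Thus
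\[
R(x^*)\geq d(S)+M-\Phi(w(S))-(s+1)\eta,
\]
and~\eqref{eq:scale} gives the claim.
\end{proof}

Since $T(\one)=sM$, we have $B(w)=1+(1-1/s)T(\one)-T(\one-w)$. Let $\widetilde B$ be the same expression with the function $\tT$ of Lemma~\ref{lem:net}. Then $|\widetilde B-B|\leq2s\eta$. We call a term \emph{admissible} if it lies in $C$, or if it is dominated and each of its large deviations satisfies
\begin{equation}\label{eq:test}
d_j\leq\widetilde B(w_j)+2s\eta .
\end{equation}
Admissibility can be decided from $C$ and $\tT$. By Lemma~\ref{lem:trade}, all terms of $I^*$ are admissible.

\begin{lemma}\label{lem:large}
Let $L$ be a scenario on the admissible terms whose external deviations are all large. Then
\[
d(L)\leq s-T(\one-w(L))+4s^2\eta .
\]
\end{lemma}
\begin{proof}
First assume that $L$ has at most $N$ external deviations. We split $L$ into at most $N+1$ parts: the set of its non--external deviations, and one singleton for each external deviation. By Lemma~\ref{lem:trade} and~\eqref{eq:test}, each part $S$ satisfies
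\begin{equation}\label{eq:part}
d(S)\leq B(w(S))+4s\eta .
\end{equation}
For each $r\geq2$, mark one part with maximal consumption of budget $r$. Let $L'$ be the union of the unmarked parts. Then $w_r(L')\leq N/(N+1)$ for $r\geq2$, so Lemma~\ref{lem:replace} turns $L'$ into a scenario $\widehat L$ on $C$.

A convex function $f\colon[0,1]\to[0,1]$ satisfies $f(a')-f(a)\leq(a'-a)/(1-a)$ for $a<a'\leq1$. Applying this to the summands of $\Phi$ with $r\geq2$, and using monotonicity, gives $\Phi(w(\widehat L))\leq\Phi(w(L'))+(s-1)\eta$. By Lemma~\ref{lem:trade},
\[
d(L')\leq d(\widehat L)+2\eta\leq B(w(L'))+(s+1)\eta .
\]
Hence $L'$ also satisfies~\eqref{eq:part}. Together with the marked parts, it partitions $L$ into at most $s$ sets. Since $M\leq1$ and $\Phi$ is superadditive,
\[
d(L)\leq s(1-M)+\Phi(w(L))+4s^2\eta=s-T(\one-w(L))+4s^2\eta .
\]

If $L$ had more than $N$ external deviations, then $N$ of them would form a scenario of total size greater than $N\eta=s+1\geq s+4s^2\eta$. This contradicts the case just proved.
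\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first call the oracle with $c_i:=\ub_i+d(J_i)$. If $R(x^*)=0$, this returns an optimal solution. Otherwise, let $V$ be the largest nominal cost or deviation of a term in $I^*$. Then $V\leq R(x^*)\leq2mV$. Hence~\eqref{eq:scale} holds after dividing $\ub$ and $d$ by one of the numbers $V(1+\eta)^k\in[V,4mV]$. There are at most $n$ candidates for $V$.

We enumerate these scalings, all sets $C$ that satisfy~\eqref{eq:coresize} and all $\tT\in\mathcal{T}$. Each choice determines $J'$, the admissible terms and the values $v_j:=\omega_{\tT}(d_j,w_j)$ for $j\in J'$. For every $\theta\in\Theta(v)$, we call the oracle with
\[
c_i:=\begin{cases}\omega_{\tT}(\ub_i,0)+g_i(v,\theta), & \text{if $i$ is admissible},\\ 2, & \text{otherwise.}\end{cases}
\]
These are polynomially many calls. We estimate $R$ within a factor $1-\eta$ for every answer and return the answer with the smallest estimate.

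Consider the iteration with the correct scaling, the true core and the function $\tT$ of Lemma~\ref{lem:net}. All terms of $I^*$ are admissible and $\omega_{\tT}\leq\omega_T$. By Lemmas~\ref{lem:lp}(a) and~\ref{lem:fix}, some $\theta\in\Theta(v)$ satisfies $\theta^T\one+c^Tl(x^*)\leq1/\alpha$. The answer $x$ to the corresponding call satisfies
\[
\theta^T\one+c^Tl(x)\leq1 .
\]
In particular, all terms of $I(x)$ are admissible.

Let $S$ be a worst scenario on $I(x)$, and set $S_0:=S\cap J'$ and $L:=S\setminus J'$. By subadditivity and the definition of $g_i$,
\[
\omega_{\tT}\big(\ub^Tl(x)+d(S_0),\,w(S_0)\big)\leq\sum_{i\in I(x)}\omega_{\tT}(\ub_i,0)+\sum_{j\in S_0}v_j\leq c^Tl(x)+\theta^Tw(S_0)\leq1 .
\]
Using~\eqref{eq:gauge} and $w(S_0)\leq\one-w(L)$, we obtain
\[
\ub^Tl(x)+d(S_0)\leq\gamma+\tT(w(S_0))\leq\gamma+T(\one-w(L))+2s\eta .
\]
Adding the bound of Lemma~\ref{lem:large} gives $R(x)\leq\gamma+s+6s^2\eta\leq\rho(s,\alpha)+7s^2\eta$. By~\eqref{eq:scale} and $\rho(s,\alpha)\geq1$, the returned solution has ratio at most
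\[
\frac{1+7s^2\eta}{(1-\eta)(1-(s+2)\eta)}\,\rho(s,\alpha).
\]
It remains to choose $\eta$ small enough in terms of $s$ and $\varepsilon$.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}
In this section, $\X\subseteq\{0,1\}^m$, $l(x)=x$, $\ub=0$, and every term has at most one deviation. We fix $s$, $\alpha$ and a ratio $\rho_0<\rho(s,\alpha)$, and choose $\rho_1$ with $\max\{s,\rho_0\}<\rho_1<\rho(s,\alpha)$.

\subsection{The instances}
For $K\in\mathbb{N}$ and $k\in[K]$, let $\kappa_k:=\lceil K(\rho_1-s)\rceil+sk$. As $K\to\infty$,
\[
\sum_{k\in[K]}\frac1{\kappa_k}\longrightarrow\int_0^1\frac{\mathrm{d}t}{\rho_1-s+st}>\frac1\alpha ,
\]
where the inequality follows from $\rho_1<\rho(s,\alpha)$. We can therefore fix integers $K$ and $Q>\kappa_K$ and a rational $\delta\in(0,1)$ with
\begin{equation}\label{eq:const}
(1-\delta)\sum_{k\in[K]}\Big(\frac1{\kappa_k}-\frac1Q\Big)\geq\frac1\alpha+\delta .
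\end{equation}

The size parameter is an integer $H\geq2s^2/\delta$. Let $G:=3sHQ$, and let
\[
\pi_1<\beta_{1,1}<\dots<\beta_{1,H}<\pi_2<\beta_{2,1}<\dots<\pi_K<\beta_{K,1}<\dots<\beta_{K,H}=1/G
\]
be consecutive powers of $G$. For every \emph{level} $k\in[K]$ and every \emph{position} $h\in[H]$, we create the following terms.
\begin{itemize}
\item A \emph{group} of $s$ \emph{heavy} terms with deviation $1-k/K$. The $r$--th of them consumes $1-s\beta_{k,h}$ of budget $r$ and $\beta_{k,h}$ of every other budget.
\item $Q$ \emph{light} terms with deviation $1/(HK)$. Each consumes $\pi_k$ of every budget.
\end{itemize}
Thus $m=HK(s+Q)$, and the encoding length is polynomial in $m$.

A \emph{decoy} consists of one group of some level $k$ and any $H\kappa_k$ light terms of that level. Let $\D$ be the set of all $x\in\{0,1\}^m$ for which $I(x)$ contains a decoy. Let $\Sigma:=([s]\times[Q])^K$. A word $\sigma\in\Sigma^H$ selects one heavy and one light term for each level and position. We denote the resulting vector by $x^\sigma$.

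\begin{lemma}\label{lem:gap}
We have $R(x)\geq\rho_1$ for all $x\in\D$, and $R(x^\sigma)\leq1$ for all $\sigma\in\Sigma^H$.
\end{lemma}
\begin{proof}
The group at $(k,h)$ consumes $1-\beta_{k,h}$ of every budget, and $H\kappa_k\pi_k\leq\beta_{k,h}$. Hence all terms of a decoy can deviate together. This yields $s(1-k/K)+\kappa_k/K\geq\rho_1$.

A heavy term at $(k,h)$ leaves only $s\beta_{k,h}$ of one budget. Every heavy term of a later group and every light term of a higher level consumes more than this of each budget. A scenario on $I(x^\sigma)$ therefore contains at most one heavy term. If this term has level $k$, the total deviation is at most $(1-k/K)+k/K=1$. Without a heavy term, it is also at most $1$.
\end{proof}

For $c\geq0$, let $\mu(c):=\min_{x\in\D}c^Tx$. A minimizer can be found by sorting. We say that $c$ \emph{exposes} $\sigma$ if $\alpha\,c^Tx^\sigma<\mu(c)$. If $\mu(c)=0$, no word is exposed. The next lemma shows that exposed words are always atypical. Let $U:=4sK$.

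\begin{lemma}\label{lem:expose}
Given $c\geq0$ with $\mu(c)>0$, one can compute in polynomial time functions $\psi_h\colon\Sigma\to[0,U]$, $h\in[H]$, with averages $\overline\psi_h$ over $\Sigma$, such that every exposed word $\sigma$ satisfies
\[
\frac1H\sum_{h\in[H]}\big(\overline\psi_h-\psi_h(\sigma_h)\big)>\delta .
\]
\end{lemma}
\begin{proof}
Scale $c$ so that $\mu(c)=1$, and set $\tilde c_i:=\min\{c_i,2s/H\}$. Let $\psi_h(\sigma_h)$ be $H$ times the $\tilde c$--cost of the $2K$ terms selected at position $h$. For an exposed word, $\frac1H\sum_h\psi_h(\sigma_h)=\tilde c^Tx^\sigma<1/\alpha$. It remains to show that $\tilde c^Tx^\sigma$ has expectation at least $1/\alpha+\delta$ for uniformly random $\sigma$.

Suppose that on some level every group has $c$--cost at least $\delta$. Each of these $H$ groups contains a term of cost at least $\delta/s\geq2s/H$, which is selected with probability $1/s$. The expectation is then at least $2$.

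Otherwise, every level $k$ has a group of cost less than $\delta$. Since $\mu(c)=1$, the $H\kappa_k$ cheapest light terms of level $k$ cost at least $1-\delta$ in total. Each of the other $H(Q-\kappa_k)$ light terms of this level costs at least $(1-\delta)/(H\kappa_k)$. This bound is below $2s/H$, so it also holds for $\tilde c$. Each light term is selected with probability $1/Q$. The expectation is thus at least the left--hand side of~\eqref{eq:const}.
\end{proof}

\subsection{Oracle algorithms}
\begin{theorem}\label{thm:oracle}
Fix $s\geq1$, $\alpha\geq1$ and $\rho_0<\rho(s,\alpha)$. Consider a randomized algorithm that accesses $\X$ only through an $\alpha$--oracle. Assume that, for every instance and every $\alpha$--oracle, it returns a $\rho_0$--approximate solution of~\eqref{eq:rob} with probability at least $1/2$. Then it makes $2^{\Omega(m)}$ oracle calls in the worst case.
\end{theorem}
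\begin{proof}
Choose $\sigma$ uniformly at random and let $\X:=\D\cup\{x^\sigma\}$. The oracle returns $x^\sigma$ if $c$ exposes $\sigma$. Otherwise, it returns a minimizer over $\D$ that depends only on $c$. This is an $\alpha$--oracle. By Lemma~\ref{lem:gap}, the algorithm succeeds only if it outputs $x^\sigma$.

By Lemma~\ref{lem:expose} and Hoeffding's inequality \cite{Hoe}, a fixed $c$ exposes $\sigma$ with probability at most $\exp(-2\delta^2H/U^2)$. Let the algorithm make at most $q$ calls, and fix its random bits. Consider the run in which all answers come from $\D$. Its queries and its output do not depend on $\sigma$. The actual run is the same unless one of these queries exposes $\sigma$. The success probability is therefore at most
\[
q\exp(-2\delta^2H/U^2)+|\Sigma|^{-H}.
\]
Since $m=\Theta(H)$, the claim follows.
\end{proof}

\subsection{Explicitly given programs}
Following the method of \cite{DV}, we replace the random word by a codeword. We need the following list decoding result.

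\begin{prop}[\cite{GS}]\label{prop:gs}
Let $p$ be a prime, let $\mathcal{P}\subseteq\F_p^2$ and let $1\leq\nu<p$. All polynomials over $\F_p$ of degree at most $\nu$ whose graphs contain more than $\sqrt{\nu|\mathcal{P}|}$ points of $\mathcal{P}$ can be listed in time polynomial in $p$.
\end{prop}

\begin{theorem}\label{thm:np}
Fix $s\geq1$, $\alpha\geq1$ and $\rho_0<\rho(s,\alpha)$. There is a class of sets $\X\subseteq\{0,1\}^m$ with a polynomial--time membership test such that
\begin{enumerate}
\item[(i)] program~\eqref{eq:nom} has a polynomial--time $\alpha$--approximation for all $c\geq0$, and
\item[(ii)] it is NP--hard to approximate~\eqref{eq:rob} within $\rho_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The sets are indexed by CNF formulas $\phi$ with $\nu\geq2$ variables. Let $H_0:=\lceil A\ln\nu\rceil$ for a sufficiently large constant $A$. Choose a prime $p$ with $|\Sigma|^{H_0}/2\leq p\leq|\Sigma|^{H_0}$ and an injection $\iota\colon\F_p\to\Sigma^{H_0}$. Then $p>\nu$, and $p$ is polynomial in $\nu$. We set $H:=pH_0$ and divide the positions into blocks of length $H_0$, indexed by $\xi\in\F_p$.

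For $a\in\{0,1\}^\nu$, let $f_a$ be the polynomial of degree less than $\nu$ with coefficient vector $a$. Let $\sigma(a)$ be the word whose block $\xi$ is $\iota(f_a(\xi))$. We define
\[
\X_\phi:=\D\cup\{x^{\sigma(a)}: a\text{ satisfies }\phi\}.
\]
Membership can be tested by counting and interpolation. By Lemma~\ref{lem:gap}, a $\rho_0$--approximate solution of~\eqref{eq:rob} lies outside $\D$ if and only if $\phi$ is satisfiable. This proves (ii).

For (i), we first minimize $c^Tx$ over $\D$. If $\mu(c)=0$, we are done. Otherwise, take the functions of Lemma~\ref{lem:expose}. For $(\xi,v)\in\F_p^2$, let $\Delta(\xi,v)$ be the average of $\overline\psi_h-\psi_h(\sigma_h)$ over block $\xi$ when this block is $\iota(v)$. We compute $\mathcal{P}:=\{(\xi,v):\Delta(\xi,v)\geq\delta/2\}$. Hoeffding's inequality, applied to each block, gives
\[
|\mathcal{P}|\leq p\,|\Sigma|^{H_0}\exp\Big(-\frac{\delta^2H_0}{2U^2}\Big)\leq2p^2\exp\Big(-\frac{\delta^2H_0}{2U^2}\Big).
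\]
If $\sigma(a)$ is exposed, the average of $\Delta(\xi,f_a(\xi))$ over $\xi$ exceeds $\delta$. Since $\Delta\leq U$, the graph of $f_a$ then contains at least $\delta p/(2U)$ points of $\mathcal{P}$. For large $A$, this is more than $\sqrt{\nu|\mathcal{P}|}$. Proposition~\ref{prop:gs} thus gives, in polynomial time, a list containing every $a$ for which $\sigma(a)$ is exposed.

We return the cheapest among the minimizer over $\D$ and the vectors $x^{\sigma(a)}$ for satisfying assignments $a$ on the list. If an optimal solution of~\eqref{eq:nom} comes from an exposed word, we find it. Otherwise, $\mu(c)$ is at most $\alpha$ times the optimum.
\end{proof}

\begin{remark}
Both lower bounds also hold for continuous, convex cost curves over the polytope~\eqref{eq:poly}. For a term with deviation $d$ and consumption $w$, take $a_i:=w$ and the tardiness--type curve $\varphi_i(\xi):=d\max\{0,1-(1-\xi)/\tau\}$ with $\tau:=\pi_1/2$. Terms with positive cost have $\xi_i>1-\tau$, so their full consumptions add up to less than $1+\pi_1$ in each budget. All consumptions and the budget $1$ are multiples of $\pi_1$. These terms therefore form a scenario, and $R$ is unchanged.
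\end{remark}

\section{Practical examples}\label{sec:ex}
\paragraph*{Applications of the oracle algorithm}
Theorem~\ref{thm:upper} needs no information on $\X$ beyond the oracle.

\begin{example}
For the quadratic assignment problem of Section~\ref{sec:model}, an exact oracle gives the ratio $1.59$ if flows and distances share one weighted budget. If they have separate weighted budgets, the ratio is $2.32$.
\end{example}

\begin{example}
Survivable network design with edge--connectivity requirements has a $2$--approximation for arbitrary non--negative edge costs \cite{Jain}. With one budget and arbitrary finite lists of deviations per edge, its $\Gamma$--counterpart has a polynomial--time $2.55$--approximation.
\end{example}

\paragraph*{Programs with multi--objective oracles}
For one budget, the loss arises because a single objective has to control the small deviations for all remaining budgets at once. It disappears if several objectives are allowed. A \emph{$\beta$--Pareto oracle} receives a constant number of vectors $c^1,\dots,c^k\geq0$ and returns a list of polynomially many solutions. For every $x'\in\X$, the list contains some $x$ with $(c^h)^Tl(x)\leq\beta\,(c^h)^Tl(x')$ for all $h\in[k]$.

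\begin{theorem}\label{thm:pareto}
Let Assumption~\ref{ass} hold with $s=1$, and fix $\varepsilon>0$. Given a $\beta$--Pareto oracle with $\beta\geq1$, program~\eqref{eq:rob} can be approximated within $(1+\varepsilon)\beta$ in oracle--polynomial time.
\end{theorem}
\begin{proof}
We treat the case $R(x^*)=0$, the scaling and the core $C$ as in Section~\ref{sec:upper}. For $\theta\in\Theta(d)$, let $c_i^\theta:=\ub_i+g_i(d,\theta)$. By Lemma~\ref{lem:lp}(a),
\[
F(b):=z+\max_{y\in Y(I^*,b)}d^Ty=\min_{\theta\in\Theta(d)}\big\{\theta b+(c^\theta)^Tl(x^*)\big\}.
\]
Lemma~\ref{lem:lp}(b) and~\eqref{eq:scale} give $d(S)+F(1-w(S))\leq1$ for every scenario $S$ on $C$. In particular, $F\leq1$ on $[0,1]$. As in Lemma~\ref{lem:net}, there is a set $\Theta'$ of at most $1/\eta$ values of $\theta$ for which the minimum is at most $F+\eta$ on $[0,1]$.

We enumerate $\Theta'$. We call the oracle with the vectors $c^\theta$, $\theta\in\Theta'$, and with the indicator vector of the terms that are neither in $C$ nor dominated. For the correct guesses, let $x$ be the listed solution that corresponds to $x^*$. It uses only terms that are in $C$ or dominated.

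Split a worst scenario on $I(x)$ into $S_0\subseteq J'$ and the remainder $L$. Then $L$ has fewer than $N$ external deviations. Otherwise, Lemma~\ref{lem:replace} would turn $N$ of them into a scenario on $C$ of total size at least $2-2\eta>1$. Applying Lemma~\ref{lem:replace} to $L$ gives $d(L)+F(1-w(L))\leq1+2\eta$. Furthermore,
\[
\ub^Tl(x)+d(S_0)\leq\min_{\theta\in\Theta'}\big\{\theta(1-w(L))+(c^\theta)^Tl(x)\big\}\leq\beta\big(F(1-w(L))+\eta\big).
\]
Hence $R(x)\leq\beta(1+3\eta)$. We conclude as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\begin{example}
Shortest paths and spanning trees have polynomial--time $(1+\varepsilon)$--Pareto oracles \cite{PY}. With one budget and arbitrary finite lists of deviations per edge, their $\Gamma$--counterparts therefore have polynomial--time approximation schemes.
\end{example}

\section{Conclusion}\label{sec:concl}
For sums of $0/1$--functions with non--negative costs, separate finite lists of deviations and a fixed number $s$ of budgets, we determined how well a nominal $\alpha$--approximation transfers to the $\Gamma$--counterpart. The threshold is $s/(1-e^{-s/\alpha})$. It holds unconditionally for oracle algorithms and, unless $\mathrm{P}=\mathrm{NP}$, in the worst case over explicitly given classes of programs.

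The exponent of our running time is $(s/\varepsilon)^{O(s)}$, so the algorithm is mainly of theoretical interest. It is open whether this exponent can be made independent of $\varepsilon$. The hard classes of Theorem~\ref{thm:np} are constructed for the purpose, and we do not know whether a classical problem, such as minimum $s$--$t$ cut, attains the threshold $e/(e-1)$. Finally, our results do not cover budgets that depend on the decision.

\end{document}
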